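\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\att}{\theta_{\mathrm{ATT}}}
\newcommand{\lu}{\theta_{\mathrm{ATT}}^{\mathrm{LU}}}
\newcommand{\ec}{\theta_{\mathrm{ATT}}^{\mathrm{ECB}}}
\newcommand{\nv}{\theta^{\mathrm{naive}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\begin{document}

\title{\Large How Sufficient Must the Short-Term Outcome Be?\\ Sharp Limits to Bracketing under Rational Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
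Park and Sasaki (2024) bracket a long-term treatment effect between the latent unconfoundedness (LU) and equi-confounding bias (ECB) estimands when one of the two conditions holds exactly. They trace LU to the short-term outcome being a sufficient statistic for selection. We ask how far sufficiency can be relaxed. In our model, a unit is treated when its expectation of a target, such as ability, falls below an independent threshold. The unit knows its untreated short-term outcome and may have any other information, subject to overlap. Suppose that the outcomes and the target are elliptically distributed among the untreated, and that the short-term outcome has correlation $R\in(0,1)$ with the target. If $R^2>1/2$, we bound the error of the LU estimand by explicit multiples of the short-term selection bias. For every normal law of the untreated, we construct data whose identified sets fill these bounds in the limit. If $R^2\le 1/2$, we construct data whose identified set is unbounded, although the original bracket is finite. Under normality, we thereby find the exact test reliability, and for outcomes of equal variance the exact Ashenfelter--Card discount factor, at which the original bracket ceases to be guaranteed. In the latter model, we also obtain the optimal constant when ellipticity is replaced by testable dispersion and persistence conditions.
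\end{abstract}

\section{Introduction}

A short-term experiment reveals how much selection bias an observational study suffers in the short run. Evaluating a policy in the long run requires a rule for carrying that bias forward. The latent unconfoundedness (LU) condition of Athey, Chetty, and Imbens (2020) carries it forward through the regression of the long-term outcome on the short-term outcome. The equi-confounding bias (ECB) condition of Ghassami et al.\ (2022) carries it forward unchanged.

Park and Sasaki (2024), henceforth PS, order the two resulting estimands under a non-explosiveness condition and a stochastic dominance condition. The estimands then bracket the true effect, provided that LU or ECB holds. PS also show how demanding this proviso is. In their class of selection models, LU holds throughout if and only if latent ability can be recovered from the short-term potential outcome. In the model of Ashenfelter and Card (1985), they justify either condition only for myopic individuals. Actual test scores are noisy, and those who assign students look ahead. A researcher would therefore like to know what remains of the bracket when the short-term outcome is a good statistic without being a sufficient one.

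We answer this question for \emph{rational selection with unknown information}. A unit is treated when its expectation of a target $V$ falls below an independent random threshold. We require overlap, and we require the unit to know its untreated short-term outcome. Its information and the law of the threshold are otherwise arbitrary. Suppose that the target and the outcomes are elliptically distributed among the untreated, and let $R\in(0,1)$ be the correlation between the target and the short-term outcome in that group.

Our main result is that \emph{the short-term outcome must explain more than half of the variance of the target}. If $R^2>1/2$, the error of the LU estimand lies between two explicit multiples of the short-term selection bias (Theorem \ref{thm:bounds}). For every normal law of the untreated, neither multiple can be improved, even by a method that uses the entire distribution of both samples. If $R^2\le1/2$, there are data for which the identified set is unbounded (Theorem \ref{thm:limit}). The examples satisfy the dominance condition of PS, and also their non-explosiveness condition whenever the regression slope $\rho$ of the long-term on the short-term outcome is at most one. Sharpness here is a worst-case statement over the short-term distribution of the treated. For a particular such distribution, the identified set can be smaller.

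Two economic models make the result concrete. First, let the target be ability, let the test score measure it with reliability $R^2>1/2$, and let the long-term outcome increase linearly in ability up to unforeseen noise. The true selection bias is then between $1$ and $1/(2R^2-1)$ times the bias that LU removes. The familiar errors-in-variables factor $1/R^2$ is too small. Under normality, the PS bracket is guaranteed if and only if $R^2\ge(1+\rho)/2$. Second, take the Ashenfelter--Card model with discount factor $\beta\in(0,1]$, and let the outcomes of the untreated be normal with equal variances and correlation $\rho\in(0,1)$. The PS bracket is guaranteed if and only if
$$
\beta\le \frac{1}{1+\sqrt{2+2\rho}}.
$$
This cutoff always lies between $1/3$ and $\sqrt2-1$, although the bracket is valid for every $\beta\le 1$ under both no foresight and perfect foresight. Finally, we replace ellipticity in the second model by testable dispersion and persistence conditions. The ECB correction must then be multiplied by $1/(1-\beta(1-\rho))$, and examples with finite support show that no smaller factor works (Theorem \ref{thm:free}).

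In the broader literature, bracketing originates with Angrist and Pischke (2009) and was made nonparametric by Ding and Li (2019), who stress that it is silent when neither assumption holds. Wang and Xu (2026) establish it in a one-factor model with a restricted loading. Chab\'e-Ferret (2015) compares matching and difference-in-differences under parametric models of earnings and selection. Ghanem, Sant'Anna, and W\"uthrich (2022) characterize parallel trends by what units select on, and our selection rule is a version of their Example 2.1. With combined data, Obradovi\'c (2024) obtains bounds by restricting the link between the two outcomes, while Imbens et al.\ (2022) and Kawato (2026) restore identification with additional measurements. Altonji, Elder, and Taber (2005), Oster (2019), and Rambachan and Roth (2023) restrict unobserved bias relative to an observed one. We derive such a restriction from optimizing behavior and find its best constant.

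The idea of leaving information unrestricted comes from Bergemann and Morris (2016), and Gualdani and Sinha (2019) use it for discrete choice. Our bounds rest on the rearrangement inequality (Hardy, Littlewood, and P\'olya, 1952). Our normal examples pool units up to a decision threshold, as in Kamenica and Gentzkow (2011). Bergemann, Heumann, and Morris (2015) find in another context that intermediate information can produce the most extreme outcomes. To our knowledge, the one-half threshold and the sharp constants below are new.

\section{Data Combination under Rational Selection}

\subsection{The Data and the Estimands}

We use the setup of PS and suppress covariates. The treatment $W$ is binary, and $Y_1(w)$ and $Y_2(w)$ are the short- and long-term potential outcomes. The experimental sample ($G=E$) records $(W,Y_1)$, and the observational sample ($G=O$) records $(W,Y_1,Y_2)$, where $Y_t=Y_t(W)$. The parameter of interest is $\att=\E[Y_2(1)-Y_2(0)\mid W=1,G=O]$.

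\begin{assumption}[Internal and External Validity]\label{ass:valid}
For $w\in\{0,1\}$, we have $W\indep(Y_1(w),Y_2(w))\mid G=E$ and $G\indep(Y_1(w),Y_2(w))$.
\end{assumption}

Write $\P_w$ and $\E_w$ for probability and expectation given $W=w$ and $G=O$. Let $p=\P(W=1\mid G=O)\in(0,1)$ and $m(y)=\E_0[Y_2\mid Y_1=y]$. With $\nv=\E_1[Y_2]-\E_0[Y_2]$, the two estimands of PS are
\begin{align*}
\lu&=\nv+\big(\E_0[Y_2]-\E[m(Y_1)\mid W=0,G=E]\big)/p,\\
\ec&=\nv+\big(\E_0[Y_1]-\E[Y_1\mid W=0,G=E]\big)/p.
\end{align*}
Define the selection bias of a variable $A$ by $b(A)=\E_0[A]-\E_1[A]$. By Assumption \ref{ass:valid}, the experimental control arm reveals the law of $Y_1(0)$ under $(1-p)\P_0+p\P_1$. Hence
\begin{equation}\label{eq:three}
\att=\nv+b(Y_2(0)),\qquad \lu=\nv+b\big(m(Y_1(0))\big),\qquad \ec=\nv+B,
\end{equation}
where $B=b(Y_1(0))$ is the \emph{short-term selection bias}. It is identified.

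PS prove that $\lu\le\ec$ if $m(y)-y$ is non-increasing (\emph{non-explosiveness}) and the $\P_0$-law of $Y_1(0)$ first-order stochastically dominates its experimental law (\emph{dominance}). We call $[\lu,\ec]$ the \emph{PS bracket}.

\subsection{Selection with Unknown Information}

\begin{assumption}[Rational Selection]\label{ass:sel}
In the observational population,
$$
W=\mathbf 1\{\E[V\mid\I]\le\nu\}
$$
for a target $V$, a $\sigma$-field $\I$, and a threshold $\nu\in[-\infty,\infty]$ such that
\begin{itemize}
\item[(i)] $Y_1(0)$ is $\I$-measurable;
\item[(ii)] $\nu$ is independent of $(\I,V,Y_2(0))$;
\item[(iii)] $\P(W=1\mid\I)<1$ almost surely;
\item[(iv)] $V$, $Y_1(0)$, $Y_2(0)$, and $m(Y_1(0))$ are integrable.
\end{itemize}
\end{assumption}

For example, a school may assign small classes to students whose expected ability is low, with $\nu$ reflecting the availability of seats. Infinite values of $\nu$ allow for assignments that ignore expectations. Part (i) matches the imperfect foresight class of PS, in which selection may depend on all determinants of $Y_1(0)$. Part (iii) is overlap. Signals may have any dimension and any distribution, and their precision may differ across units. Neither LU nor ECB is assumed. We call a joint specification of all latent variables and of $\I$ a \emph{structure}.

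\section{The Main Result: The One-Half Threshold}\label{sec:main}

\begin{assumption}[Elliptical Untreated Population]\label{ass:ell}
Under $\P_0$, the vector $(Y_1(0),Y_2(0),V)$ has an elliptical, possibly singular, law with finite variances. The correlation $R$ between $V$ and $Y_1(0)$ lies in $(0,1)$, and $Y_2(0)$ is not an affine function of $Y_1(0)$.
\end{assumption}

Normal laws are the leading case. We use two properties of elliptical laws: conditional means are affine, and all standardized non-degenerate linear combinations have the same distribution (Cambanis, Huang, and Simons, 1981). Let $\rho$ be the slope of $m$, so that $\lu=\nv+\rho B$. With all moments computed under $\P_0$, define
$$
\sigma=\frac{\sd_0(Y_2-\rho Y_1)}{\sd_0(Y_1)},\qquad \tau=\frac{\sqrt{1-R^2}}{R},
$$
and let $\gamma$ be the partial correlation of $Y_2(0)$ and $V$ given $Y_1(0)$. The parameters $\rho$ and $\sigma$ are identified. So are $R$ and $\gamma$ when $V$ is a known combination of the untreated outcomes. Otherwise they are sensitivity parameters. Note that $R^2>1/2$ is equivalent to $\tau<1$. In that case, put
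\begin{equation}\label{eq:c}
c_\pm=\frac{\sigma\tau}{1-\tau^2}\Big(\gamma\pm\sqrt{1-\tau^2(1-\gamma^2)}\Big).
\end{equation}

\begin{theorem}[Bracketing without Sufficiency]\label{thm:bounds}
Suppose that Assumptions \ref{ass:valid}, \ref{ass:sel}, and \ref{ass:ell} hold with $R^2>1/2$. Then $B\ge0$ and
$$
\lu+c_-B\ \le\ \att\ \le\ \lu+c_+B.
$$
\end{theorem}

\noindent See Appendix \ref{app:bounds} for the proof.

To state the converse, fix a normal law $\N$ for $(Y_1(0),Y_2(0),V)$. For a distribution $P$ of the observed data, let $\Theta_\N(P)$ be the identified set. It collects the values of $\att$ over all structures that satisfy Assumptions \ref{ass:valid} and \ref{ass:sel}, have the law $\N$ under $\P_0$, and generate $P$.

\begin{theorem}[Limits to Improvement]\label{thm:limit}
Fix a normal law $\N$ satisfying Assumption \ref{ass:ell}, and fix values $p\in(0,1)$, $B>0$, and $\nv$. There is a sequence of observed distributions $P^n$ with these values, and hence with a common $\lu$ and a common $\ec$, such that the following hold.
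\begin{itemize}
\item[(i)] Each $P^n$ satisfies dominance, and satisfies non-explosiveness if $\rho\le1$. Moreover, $\lu\in\Theta_\N(P^n)$.
\item[(ii)] If $R^2>1/2$, every compact subinterval of $(\lu+c_-B,\ \lu+c_+B)$ is contained in $\Theta_\N(P^n)$ for all large $n$.
\item[(iii)] If $R^2\le1/2$, each $\Theta_\N(P^n)$ is unbounded. It is unbounded above when $\gamma\ge0$.
\end{itemize}
\end{theorem}

\noindent See Appendix \ref{app:limit} for the proof.

The threshold has a geometric explanation. View centered variables as vectors under the covariance inner product, and represent the linear functional $b$ by a vector. A rational unit could have ranked itself by $Y_1(0)$ alone, so its actual ranking must target $V$ at least as well. It follows that the vector $b$ makes an angle of at most $\arccos R$ with $V$. It therefore makes an angle of at most $2\arccos R$ with $Y_1(0)$, the only direction in which the experiment measures bias. This angle is acute exactly when $R^2>1/2$.

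The examples show that the whole cone is relevant. Some students with low scores receive one binary warning, which is just bad enough to move them past the threshold at which still weaker students are treated. The frequency of the warning is chosen so that the observed distribution does not depend on what the warning is about. A small share of the treated then lies far in the lower tail and has a propensity score near one. The examples of Section \ref{sec:free} have neither feature.

\bigskip\noindent
{\bf Implications of Theorems \ref{thm:bounds} and \ref{thm:limit}:}
First, the bounds shrink to $\lu$ as $R\to1$, so LU is stable under rational selection. Second, $c_-=0$ if and only if $\gamma=1$. For normal laws with $R^2>1/2$, the LU estimand is thus guaranteed to be conservative exactly when the target is an affine function of the two untreated outcomes that increases in $Y_2(0)$. Third, the limits apply to all statistical procedures. A confidence interval with coverage $1-a$ throughout the model contains any two given points of $\Theta_\N(P^n)$ with $P^n$-probability at least $1-2a$, whatever the sample sizes. When $R^2\le1/2$, it therefore has infinite length with at least that probability.

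\medskip\noindent
{\bf Contributions of Theorems \ref{thm:bounds} and \ref{thm:limit} to the Literature:}
Proposition 5.2 of PS concerns exact recovery of the confounder from the short-term outcome. Our theorems give the sharp price of inexact recovery under rational selection, and locate the point at which that price becomes infinite. They also bear on the benchmark of Altonji, Elder, and Taber (2005). Split $V$ into its regression on $Y_1(0)$ and a residual, and measure selection on each part by its bias divided by its variance. For $R^2>1/2$ and $B>0$, the ratio of selection on the residual to selection on the regression equals $z_1/\tau$ in the notation of Appendix \ref{app:bounds}. It is one when $V$ is known. Over all information structures, its sharp bounds are $0$ and $2R^2/(2R^2-1)$.

\section{The Threshold under Economic Models}

We say that the PS bracket is \emph{guaranteed} for a given untreated law if it contains $\att$ in every structure of the model under discussion that has this law. The corollaries below are proved in Appendix \ref{app:cor}.

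\subsection{Through the Lens of a Noisy Test Score}

Let the target be ability $\alpha$, and suppose that
\begin{equation}\label{eq:noise}
V=\alpha,\qquad Y_2(0)=\lambda_0+\lambda\alpha+\varepsilon_2,\qquad \lambda>0,\qquad \E[\varepsilon_2\mid\I,\alpha,G=O]=0.
\end{equation}
We refer to $R^2$ as the reliability of the score $Y_1(0)$ among the untreated.

\begin{corollary}[Critical Reliability]\label{cor:noise}
Suppose that Assumptions \ref{ass:valid} and \ref{ass:sel} and model \eqref{eq:noise} hold, and that $(Y_1(0),\alpha)$ is elliptical under $\P_0$ with finite variances and correlation $R\in(0,1)$. If $R^2>1/2$, then
$$
\lu\ \le\ \att\ \le\ \nv+\frac{\lu-\nv}{2R^2-1}.
$$
For each normal untreated law of $(Y_1(0),\alpha,\varepsilon_2)$, these bounds cannot be improved, and the PS bracket is guaranteed if and only if $R^2\ge(1+\rho)/2$.
\end{corollary}

If the school observed $\alpha$, the exact denominator would be $R^2=1-(1-R^2)$, as in the classical correction for attenuation. Unknown information replaces it by $1-2(1-R^2)$, as though the noise share were doubled.

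\subsection{Through the Lens of Forward-Looking Selection}

Following Ashenfelter and Card (1985), let
\begin{equation}\label{eq:ac}
V=Y_1(0)+\beta Y_2(0),\qquad \beta\in(0,1].
\end{equation}
The target is now observed for the untreated, so Assumption \ref{ass:ell} is testable. Moreover $\gamma=1$.

\begin{corollary}[Critical Discount Factor]\label{cor:ac}
Suppose that Assumptions \ref{ass:valid} and \ref{ass:sel} and model \eqref{eq:ac} hold, and that $(Y_1,Y_2)$ is elliptical under $\P_0$ with equal finite variances and correlation $\rho\in(0,1)$. Then
$$
\lu\le\att\le\nv+K(\beta,\rho)B,\qquad K(\beta,\rho)=\frac{\rho+2\beta+\beta^2\rho}{(1+\beta\rho)^2-\beta^2(1-\rho^2)}.
$$
For each normal untreated law, these bounds cannot be improved, and the PS bracket is guaranteed if and only if $\beta\le1/(1+\sqrt{2+2\rho})$.
\end{corollary}

The true correction $\att-\nv$ equals $\rho B$ under no foresight and $(\rho+\beta)B/(1+\beta\rho)$ under perfect foresight. Both values are at most $B$. Checking the two polar cases would therefore suggest, wrongly, that the PS bracket is safe for all $\beta\le1$. At $\beta=1$, the sharp range of the correction runs from $\rho B$ to $B/\rho$. These are the direct and reverse regression corrections, and the ECB correction is their geometric mean.

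\section{Dispensing with Ellipticity}\label{sec:free}

We keep model \eqref{eq:ac} and replace Assumption \ref{ass:ell} by two restrictions on the observed untreated population.

\begin{assumption}[Dispersion and Persistence]\label{ass:free}
Under $\P_0$, $Y_2-\E_0[Y_2]$ is smaller than $Y_1-\E_0[Y_1]$ in the convex order, and $m(y)-\rho y$ is non-decreasing for some $\rho\in(0,1)$.
\end{assumption}

The first restriction holds, for instance, when the two scores have the same distribution up to location.

\begin{theorem}[The Distribution-Free Constant]\label{thm:free}
Consider model \eqref{eq:ac} under Assumptions \ref{ass:valid}, \ref{ass:sel}, and \ref{ass:free}.
\begin{itemize}
\item[(i)] We have
$$
\lu\ \le\ \att\ \le\ \nv+\frac{B}{1-\beta(1-\rho)}.
$$
\item[(ii)] For every $\beta$, $\rho$, and $p$, and every $K<1/(1-\beta(1-\rho))$, there are two structures in this model that generate the same observed distribution, with $B>0$. One has $\att=\lu$, and the other has $\att>\nv+KB$. In both, dominance and non-explosiveness hold, the untreated outcomes take finitely many values, $m(y)=\rho y$, and $Y_1$ and $Y_2$ have the same $\P_0$-law. The propensity scores can be taken uniformly as close to $p$ as desired.
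\end{itemize}
\end{theorem}

\noindent See Appendix \ref{app:free} for the proof.

The constant exceeds one for every $\beta>0$. Within this class, therefore, any positive weight on the future can invalidate the ECB end of the bracket, while the LU end always survives.

Four score values suffice for an example. Among the untreated, let $Y_1$ equal each of $\pm1/2$ with probability $3/7$ and each of $\pm1$ with probability $1/14$. A score of $\pm1$ moves to $\pm1/2$. A score of $\pm1/2$ moves to $\mp1$ with probability $1/6$ and otherwise stays put. The two scores have the same law, and $\rho=1/2$. Let units with $\beta>1/2$ foresee their outcomes and be treated more often when $V\le0$. The LU correction is then $B/2$ and the ECB correction is $B$, but the true correction is $4B/3$.

\section{Revisiting the Class-Size Estimates}

In the first row of their Table 1, PS report $-0.163$, $0.186$, and $0.479$ for the naive, LU, and ECB estimates. Their LU estimate uses a linear regression, so these numbers imply $B=0.642$ and $\rho\approx0.544$. Table \ref{tab:numbers} evaluates our upper bounds at these values. It is only an illustration: we have not checked the distributional assumptions on their data, and we ignore sampling error.

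\begin{table}[h]\centering
\begin{tabular}{lcccc}
\hline\hline
Reliability $R^2$ & 0.95 & 0.90 & 0.80 & 0.60\\
\quad Corollary \ref{cor:noise} & 0.225 & 0.273 & 0.419 & 1.582\\
\hline
Discount factor $\beta$ & 0.25 & 0.50 & 0.75 & 1.00\\
\quad Corollary \ref{cor:ac} & 0.392 & 0.585 & 0.788 & 1.018\\
\quad Theorem \ref{thm:free} & 0.562 & 0.669 & 0.813 & 1.018\\
\hline
\end{tabular}
\caption{Upper bounds on $\att$. The lower bound is $0.186$ in every case.}\label{tab:numbers}
\end{table}

The positive sign of the effect survives in all three models, whereas the upper bound of $0.479$ can move in either direction. A reliability of $0.9$ removes about $70\%$ of the width of the PS bracket. On the other hand, under normality the bracket is no longer guaranteed once reliability falls below $0.77$ or the discount factor exceeds $0.36$.

\section{Summary}

Under rational selection with an elliptical untreated population, a short-term experiment bounds the long-term selection bias whenever the short-term outcome explains more than half of the variance of the target. For every normal untreated law, our constants are the best that hold uniformly over the data, and the threshold of one half cannot be lowered. For a noisy test score and for forward-looking selection, this tells us exactly when the PS bracket is guaranteed under normality. For forward-looking selection, a distribution-free version holds under dispersion and persistence conditions, again with an optimal constant.

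\appendix
\section*{Appendix}
\section{Mathematical Proofs}

\subsection{Two Auxiliary Lemmas}

Let $\mathcal G$ be the $\sigma$-field generated by $\I$, $V$, and $Y_2(0)$. Unconditional statements refer to the observational population, and $\dot A=A-\E_0[A]$.

\begin{lemma}\label{lem:odds}
(a) Under Assumption \ref{ass:sel}, $S=\E[V\mid\I]$ equals $\E_0[V\mid\I]$, and $d\P_1/d\P_0=\omega(S)$ on $\mathcal G$ for a non-increasing function $\omega$.

(b) Conversely, take a law $\P_0$ on $\mathcal G$, with $Y_1(0)$ measurable with respect to $\I$, and let $S=\E_0[V\mid\I]$. Let $\omega:\mathbb R\to[0,\infty)$ be non-increasing and left-continuous with $\E_0[\omega(S)]=1$. Suppose that the variables in Assumption \ref{ass:sel}(iv) are integrable under $\P_0$ and under $\omega(S)\,d\P_0$. For every $p\in(0,1)$, there is a structure satisfying Assumptions \ref{ass:valid} and \ref{ass:sel} with this $p$, this $\P_0$, and $d\P_1=\omega(S)\,d\P_0$. It can be chosen so that the observed distribution depends on $(\I,\omega)$ only through the $\P_1$-law of $Y_1(0)$, and so that $\nv$ takes any given value.
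\end{lemma}

\begin{proof}
(a) Put $\pi(s)=\P(\nu\ge s)$, so that $\P(W=1\mid\mathcal G)=\pi(S)$. On $\mathcal G$, the laws $\P_1$ and $\P_0$ have densities $\pi(S)/p$ and $(1-\pi(S))/(1-p)$ with respect to the population law. The latter density is positive and $\I$-measurable, so it leaves conditional expectations given $\I$ unchanged. Take $\omega=(1-p)\pi/\{p(1-\pi)\}$.

(b) Give the population the density $1-p+p\,\omega(S)$ with respect to $\P_0$. This density is positive and $\I$-measurable, so $\E[V\mid\I]=S$. The function $\pi=p\omega/(1-p+p\omega)$ is non-increasing and left-continuous with values in $[0,1)$. Hence it equals $\P(\nu\ge s)$ for some $\nu\in[-\infty,\infty]$, which we draw independently. Bayes' rule gives the stated $p$, $\P_0$, and $\P_1$. Draw $(Y_1(1),Y_2(1))$ independently from a fixed law, whose mean sets $\nv$. Draw $G$ independently, and assign treatment in the experiment by a coin toss. The only observed distribution that involves $(\I,\omega)$ is that of the experimental control arm, which is the law of $Y_1(0)$ under $(1-p)\P_0+p\P_1$.
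\end{proof}

For a $\P_0$-integrable $A$ and $u\in[0,1]$, define
$$
L_A(u)=\max\{-\E_0[\dot AH]:\ 0\le H\le1,\ \E_0[H]=u\}=-\int_0^uF_{\dot A}^{-1}(v)\,dv,
$$
where $F_{\dot A}^{-1}$ is the quantile function under $\P_0$. The equality is the rearrangement inequality. The maximum is attained by any feasible $H$ that equals one below some cutoff for $A$ and zero above it. In particular, it is attained by a non-increasing function of $A$. Set
$$
u(c)=\P_0(\omega(S)>c),\qquad Q(A)=\int_0^\infty L_A(u(c))\,dc\in[0,\infty].
$$
Then $Q(A)$ depends on $A$ only through the $\P_0$-law of $\dot A$, and it is positively homogeneous.

\begin{lemma}\label{lem:rearrange}
Under Assumption \ref{ass:sel}:

(a) $b(A)\le Q(A)$ for every integrable $\mathcal G$-measurable $A$;

(b) $Q(M)\le b(V)$, where $M=\E_0[V\mid Y_1(0)]$.
\end{lemma}

\begin{proof}
Let $H_c=\mathbf 1\{\omega(S)>c\}$. By Lemma \ref{lem:odds}(a) and Fubini's theorem,
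$$
b(A)=-\E_0[\dot A\,\omega(S)]=\int_0^\infty-\E_0[\dot AH_c]\,dc.
$$
Each integrand is at most $L_A(u(c))$, which proves (a).

Since $H_c$ is the indicator of a lower set of values of $S$, we have $-\E_0[\dot VH_c]=-\E_0[\dot SH_c]=L_S(u(c))$. Hence $b(V)=Q(S)$. Next, let $H$ be a function of $M$ that attains $L_M(u)$. It is a function of $Y_1(0)$ and therefore $\I$-measurable. Thus
$$
L_M(u)=-\E_0[\dot MH]=-\E_0[\dot VH]=-\E_0[\dot SH]\le L_S(u).
$$
Integrating gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}

\begin{proof}
Let $d=\sd_0(Y_1)$ and $h=(\gamma,\sqrt{1-\gamma^2})$. Gram--Schmidt orthogonalization under $\P_0$ gives centered orthonormal variables $\xi$ and $Z=(Z_1,Z_2)$ with
\begin{equation}\label{eq:rep}
\dot Y_1(0)=-d\xi,\qquad \dot V=-R\sd_0(V)(\xi+\tau Z_1),\qquad \dot Y_2(0)=-d\big(\rho\xi+\sigma\langle h,Z\rangle\big).
\end{equation}
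If $|\gamma|=1$, set $Z_2=0$ and use only unit vectors with zero last coordinate below. These identities also hold under $\P_1$, by absolute continuity. Let $v=(v_0,v_1,v_2)=\E_1[(\xi,Z)]$. By \eqref{eq:three},
\begin{equation}\label{eq:gap}
B=dv_0,\qquad \att-\lu=d\sigma\langle h,\E_1[Z]\rangle.
\end{equation}

By ellipticity, the variables $A_e=-\langle e,(\xi,Z)\rangle$ have the same $\P_0$-law for all unit vectors $e$. They therefore share one value $\bar Q$ of $Q$. Since $b(A_e)=\langle e,v\rangle$, Lemma \ref{lem:rearrange}(a) yields $|v|\le\bar Q$. Ellipticity also gives $\dot M=-R\sd_0(V)\xi$, so Lemma \ref{lem:rearrange}(b) yields $\bar Q\le v_0+\tau v_1$. Combining the two,
\begin{equation}\label{eq:cone}
|v|\le v_0+\tau v_1.
\end{equation}

As $\tau<1$, this implies $v_0\ge(1-\tau)|v|\ge0$, and so $B\ge0$. If $v_0=0$, then $v=0$ and the claim follows from \eqref{eq:gap}. Otherwise, let $z=(v_1,v_2)/v_0$. Squaring \eqref{eq:cone} gives
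$$
D(z):=(1+\tau z_1)^2-1-|z|^2\ge0.
$$
With $c=\tau/(1-\tau^2)$, this is the ellipse
$$
\frac{(z_1-c)^2}{c^2}+\frac{z_2^2}{c^2(1-\tau^2)}\le1.
$$
On it, the extreme values of $\sigma\langle h,z\rangle$ are
$$
\sigma c\Big(\gamma\pm\sqrt{\gamma^2+(1-\gamma^2)(1-\tau^2)}\Big)=c_\pm.
$$
Finally, \eqref{eq:gap} gives $\att-\lu=\sigma\langle h,z\rangle B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

\begin{proof}
Realize $\N$ through \eqref{eq:rep}, with $(\xi,Z)$ standard normal in $\mathbb R\times\mathbb R^2$ under $\P_0$. Let $\varphi$ and $\varphi_2$ be the densities of $\xi$ and $Z$. For any $\I$ containing $\xi$, the expectation $S$ is a decreasing affine function of
$$
T=\xi+\tau\E_0[Z_1\mid\I].
$$
By Lemma \ref{lem:odds}(b), it suffices to specify $\I$ and a non-decreasing, right-continuous $w\ge0$ with $\E_0[w(T)]=1$, and to set $d\P_1=w(T)\,d\P_0$.

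\medskip\noindent{\bf Step 1: The observed distribution.}
For $n\ge\max\{5,B/d\}$, let $\delta=B/\{d(n+1)\}\in(0,1)$ and
$$
r(x)=1-\delta+\delta\,\frac{e^{n-x}}{\varphi(x)}\,\mathbf 1\{x\ge n\}.
$$
This function is non-decreasing and right-continuous. The density $r\varphi$ mixes a standard normal with a shifted exponential, and its mean is $\delta(n+1)=B/d$. Let $P^n$ be the observed distribution generated by $\I=\sigma(\xi)$ and $w=r$. In this structure $\E_1[Z]=0$, so $\att=\lu$ by \eqref{eq:gap}. The likelihood ratio $r$ is non-increasing in $Y_1(0)$, which gives dominance. The function $m(y)-y$ has slope $\rho-1$. This proves (i).

By Lemma \ref{lem:odds}(b), any other choice of $(\I,w)$ with $\E_0[w(T)\mid\xi]=r(\xi)$ also generates $P^n$.

\medskip\noindent{\bf Step 2: A family of densities.}
For $y\in\mathbb R^2$, define the probability density
$$
g_y(\zeta)=\frac{\varphi_2(\zeta-y)\exp(-|\langle y,\zeta-y\rangle|)}{k_y},\qquad k_y=\E_0\big[e^{-|\langle y,Z\rangle|}\big].
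$$
It is symmetric about $y$, so its mean is $y$. Jensen's inequality gives $k_y\ge e^{-|y|}$. Since $\varphi_2(\zeta-y)/\varphi_2(\zeta)=\exp(|y|^2/2+\langle y,\zeta-y\rangle)$, we obtain
\begin{equation}\label{eq:tilt}
g_y(\zeta)/\varphi_2(\zeta)\le\exp(|y|^2/2+|y|).
\end{equation}

\medskip\noindent{\bf Step 3: The binary signal.}
Take any $z\in\mathbb R^2$ such that
\begin{equation}\label{eq:feasible}
z_1>0\qquad\text{and}\qquad nD(z)\ge2|z|+2\tau z_1.
\end{equation}
Let $n'=(1+\tau z_1)n$. For $x\in[n,n')$, define
$$
y(x)=\frac{n'-x}{\tau z_1}\,z,\qquad q(x)=\frac{r(x)-1+\delta}{r(n')-1+\delta}=\exp\Big\{-(n'-x)\Big(\frac{n'+x}2-1\Big)\Big\}\in(0,1).
$$
We claim that $q(x)g_{y(x)}\le\varphi_2$. By \eqref{eq:tilt}, it is enough that $|y(x)|^2/2+|y(x)|\le-\log q(x)$. With $k=|z|/(\tau z_1)$, this inequality reads
$$
k^2(n'-x)+2k+2\le n'+x.
$$
It is tightest at $x=n$. There, after multiplication by $\tau z_1$, it is exactly the second condition in \eqref{eq:feasible}.

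We may therefore define a signal $U\in\{0,1\}$ by
$$
\P_0(U=1\mid\xi=x,Z=\zeta)=\mathbf 1\{n\le x<n'\}\,q(x)\,g_{y(x)}(\zeta)/\varphi_2(\zeta).
$$
Let $\I=\sigma(\xi,U)$. For $x\in[n,n')$, we have $\P_0(U=1\mid\xi=x)=q(x)$ and $\E_0[Z\mid\xi=x,U=1]=y(x)$. For such $x$, it follows that
$$
T=n'\ \text{ if }U=1,\qquad T=x-\frac{q(x)(n'-x)}{1-q(x)}<n'\ \text{ if }U=0.
$$
For all other $x$, we have $T=x$. Now let $w(s)=1-\delta$ for $s<n'$ and $w(s)=r(s)$ for $s\ge n'$. Outside $[n,n')$, we have $w(T)=r(\xi)$. On $[n,n')$,
$$
\E_0[w(T)\mid\xi=x]=1-\delta+q(x)\{r(n')-1+\delta\}=r(x).
$$
This structure thus generates $P^n$.

\medskip\noindent{\bf Step 4: The treatment effect.}
Under $\P_1$, the vector $(\xi,Z)$ is standard normal with probability $1-\delta$. With probability $\delta$, $\xi$ has density $e^{n-x}$ on $[n,\infty)$ and $Z$ has conditional density $g_{y(\xi)}$, where $y(x)=0$ for $x\ge n'$. All the required moments are therefore finite, and
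$$
\E_1[Z]=\delta\int_n^{n'}e^{n-x}y(x)\,dx=\delta\Big(n-\frac{1-e^{-n\tau z_1}}{\tau z_1}\Big)z.
$$
By \eqref{eq:gap}, every $z$ satisfying \eqref{eq:feasible} yields
\begin{equation}\label{eq:attained}
\lu+f_n(z)\,\sigma\langle h,z\rangle B\in\Theta_\N(P^n),\qquad f_n(z)=\frac1{n+1}\Big(n-\frac{1-e^{-n\tau z_1}}{\tau z_1}\Big).
\end{equation}

\medskip\noindent{\bf Step 5: Conclusion.}
Suppose that $\tau<1$. The open ellipse $\{D>0\}$ lies in $\{z_1>0\}$, and $\sigma\langle h,\cdot\rangle$ maps it onto $(c_-,c_+)$. Given a compact subinterval of $(c_-,c_+)$, choose two points of the open ellipse whose images lie strictly on either side of it. On the segment joining them, $D$ and $z_1$ are bounded away from zero. Hence \eqref{eq:feasible} holds on the whole segment for large $n$, and $f_n\to1$ uniformly on it. The intermediate value theorem applied to \eqref{eq:attained} proves (ii).

Suppose that $\tau\ge1$. For $a\ge1$, take $z=(a,\sqrt a)$ if $\gamma\ge0$ and $z=(a,-\sqrt a)$ if $\gamma<0$. Then
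$$
D(z)=(\tau^2-1)a^2+(2\tau-1)a\ge\tau a,\qquad 2|z|+2\tau z_1\le(2\sqrt2+2\tau)a\le5\tau a.
$$
Since $n\ge5$, condition \eqref{eq:feasible} holds for every $a\ge1$. Moreover $f_n(z)\ge(n-1)/(n+1)$. As $a\to\infty$, $\langle h,z\rangle$ tends to $+\infty$ if $\gamma\ge0$ and to $-\infty$ if $\gamma<0$. This proves (iii).
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:noise} and \ref{cor:ac}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
The laws $\P_0$ and $\P_1$ have $\I$-measurable densities with respect to the population law. Hence $b(\varepsilon_2)=0$ and $\E_0[\varepsilon_2\mid Y_1(0)]=0$. Replacing $Y_2(0)$ by $\lambda_0+\lambda\alpha$ therefore changes none of the quantities in \eqref{eq:three}. For the replaced outcome, $\rho>0$, $\gamma=1$, and $\sigma=\rho\tau$. If $R^2>1/2$, then $c_-=0$ and
$$
\rho+c_+=\rho\,\frac{1+\tau^2}{1-\tau^2}=\frac{\rho}{2R^2-1}.
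$$
Theorem \ref{thm:bounds} and $\lu-\nv=\rho B$ give the bounds. The upper bound is at most $\ec$ if $R^2\ge(1+\rho)/2$.

For the converse statements, apply Theorem \ref{thm:limit} to the replaced outcome and then add an independent normal $\varepsilon_2$. Part (ii) shows that the bounds cannot be improved. It also gives $\att>\ec$ in some structure when $1/2<R^2<(1+\rho)/2$. Part (iii) does so when $R^2\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ac}]
Here $\gamma=1$, $\sigma=\sqrt{1-\rho^2}$, and $\tau=\beta\sigma/(1+\beta\rho)<1$. Thus $c_-=0$ and $\rho+c_+=\rho+2\sigma\tau/(1-\tau^2)=K(\beta,\rho)$. Theorems \ref{thm:bounds} and \ref{thm:limit} give the bounds and their sharpness. The structures of Theorem \ref{thm:limit} satisfy \eqref{eq:ac} because $\N$ does and $\P_1\ll\P_0$. Finally,
$$
1-K(\beta,\rho)=\frac{(1-\rho)\{(1-\beta)^2-2\beta^2(1+\rho)\}}{(1+\beta\rho)^2-\beta^2(1-\rho^2)},
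$$
which is non-negative if and only if $1-\beta\ge\beta\sqrt{2+2\rho}$.
\end{proof}

The polar cases quoted in the text follow in the same notation. If $\I=\sigma(Y_1(0))$, then $\E_1[Z]=0$. If $V$ is known, then $\omega(S)$ is a function of $V$. Linearity of conditional means then makes $v$ proportional to $(1,\tau,0)$, so that $z=(\tau,0)$.

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

\begin{proof}
Write $X=Y_1(0)$ and $Y=Y_2(0)$, so that $M=X+\beta m(X)$.

\medskip\noindent{\bf Part (i).}
Lemma \ref{lem:rearrange} gives $b(M)\le Q(M)\le b(V)$. Since $V-M=\beta(Y-m(X))$, this is $\lu\le\att$.

For the upper bound, let $H$ be a non-increasing function of $X$ that attains $L_X(u)$. Its covariance with the non-decreasing function $m(X)-\rho X$ is non-positive, and therefore
$$
L_M(u)\ge-\E_0[\dot MH]\ge(1+\beta\rho)L_X(u).
$$
The convex order of $\dot Y$ and $\dot X$ is equivalent to $L_Y\le L_X$ (Shaked and Shanthikumar, 2007, Theorem 3.A.5). Using both parts of Lemma \ref{lem:rearrange},
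$$
(1+\beta\rho)\,b(Y)\le(1+\beta\rho)\,Q(X)\le Q(M)\le b(V)=B+\beta\,b(Y).
$$
Thus $\{1-\beta(1-\rho)\}b(Y)\le B$, as claimed.

\medskip\noindent{\bf Part (ii).}
Choose $\kappa\in(0,\beta)$ with $1/(1-\kappa(1-\rho))>K$, and an integer $\ell\ge1$ with $\kappa^\ell\le\rho$. Put
$$
q=\frac{\kappa(1-\rho)}{1+\kappa}\in(0,1/2),\qquad q'=\frac{1-\rho}{1-\kappa^\ell}\in(0,1].
$$
Under $\P_0$, let $X$ be symmetric about zero. Let $|X|$ equal $1$ with probability proportional to $1/q'$, and each of $\kappa,\dots,\kappa^\ell$ with probability proportional to $1/q$. Generate $Y$ as follows.
\begin{itemize}
\item If $|X|<1$, let $Y=-X/\kappa$ with probability $q$, and $Y=X$ otherwise. Call the first event a \emph{reversal}.
\item If $|X|=1$, let $Y=\kappa^\ell X$ with probability $q'$, and $Y=X$ otherwise.
\end{itemize}
In both cases $\E_0[Y\mid X]=\rho X$. The absolute value moves along the cycle $1\to\kappa^\ell\to\kappa^{\ell-1}\to\dots\to1$, with the same probability flow on every edge. Together with symmetry, this shows that $Y$ has the law of $X$. Assumption \ref{ass:free} and non-explosiveness follow.

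In the first structure, let $\I=\sigma(X,Y)$, so that $S=X+\beta Y$. Because $\beta>\kappa$, $S$ always has the sign of $Y$. For $\eta\in(0,1)$, let $\omega(s)=1+\eta$ for $s\le0$ and $\omega(s)=1-\eta$ for $s>0$. Lemma \ref{lem:odds}(b) applies, and $b(A)=\eta\E_0[A\sgn Y]$. Put $\mu=\E_0|X|=\E_0|Y|$ and $J=\E_0[|X|\mathbf 1\{\text{reversal}\}]$. Then
$$
\rho\mu=\E_0[Y\sgn X]=\mu-2J/\kappa,
$$
so $2J=\kappa(1-\rho)\mu$. Consequently,
$$
b(Y)=\eta\mu,\qquad B=\eta(\mu-2J)=\eta\mu\{1-\kappa(1-\rho)\}>0.
$$
It follows that $\att-\nv=b(Y)>KB$.

The likelihood ratio of $X$ under $\P_1$ relative to $\P_0$ is $1-\eta(1-2q)\sgn x$ for $|x|<1$ and $1-\eta\sgn x$ for $|x|=1$. It is non-increasing, which gives dominance. In the second structure, let $\I=\sigma(X)$, so that $S=(1+\beta\rho)X$. Choose a non-increasing, left-continuous step function $\omega$ for which $\omega(S)$ equals this likelihood ratio. By Lemma \ref{lem:odds}(b), the observed distribution is the same as before. Now $b(Y)=b(m(X))$, so $\att=\lu$. In both structures $\omega(S)\in[1-\eta,1+\eta]$, so the propensity scores converge uniformly to $p$ as $\eta\to0$.
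\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Altonji, J. G., Elder, T. E., and Taber, C. R. (2005). Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. \emph{Journal of Political Economy}, 113:151--184.

Angrist, J. D. and Pischke, J.-S. (2009). \emph{Mostly Harmless Econometrics}. Princeton University Press.

Ashenfelter, O. and Card, D. (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. \emph{Review of Economics and Statistics}, 67:648--660.

Athey, S., Chetty, R., and Imbens, G. (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.

Bergemann, D., Heumann, T., and Morris, S. (2015). Information and volatility. \emph{Journal of Economic Theory}, 158:427--465.

Bergemann, D. and Morris, S. (2016). Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics}, 11:487--522.

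Cambanis, S., Huang, S., and Simons, G. (1981). On the theory of elliptically contoured distributions. \emph{Journal of Multivariate Analysis}, 11:368--385.

Chab\'e-Ferret, S. (2015). Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes. \emph{Journal of Econometrics}, 185:110--123.

Ding, P. and Li, F. (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. \emph{Political Analysis}, 27:605--615.

Ghanem, D., Sant'Anna, P. H. C., and W\"uthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001, version of July 2026.

Ghassami, A., Liu, C., Yang, A., Richardson, D., Shpitser, I., and Tchetgen Tchetgen, E. (2022). Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743.

Gualdani, C. and Sinha, S. (2019). Identification and inference in discrete choice models with imperfect information. arXiv:1911.04529.

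Hardy, G. H., Littlewood, J. E., and P\'olya, G. (1952). \emph{Inequalities}, 2nd edition. Cambridge University Press.

Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. \emph{American Economic Review}, 101:2590--2615.

Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.

Obradovi\'c, F. (2024). Identification of long-term treatment effects via temporal links, observational, and experimental data. arXiv:2411.04380.

Oster, E. (2019). Unobservable selection and coefficient stability: Theory and evidence. \emph{Journal of Business \& Economic Statistics}, 37:187--204.

Park, Y. and Sasaki, Y. (2024). A bracketing relationship for long-term policy evaluation with combined experimental and observational data. arXiv:2401.12050.

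Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. \emph{Review of Economic Studies}, 90:2555--2591.

Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

Wang, Y. and Xu, Y. (2026). Design-robust estimators for causal panel analysis. arXiv:2612.19704.

\endgroup
\end{document}
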